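\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\EX{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\HG{\mathcal{H}_G}
\def\cP{\mathcal{P}}
\def\one{\mathbf{1}}
\def\Tr{\operatorname{Tr}}

\begin{document}

\title{Exact Rates of Unregularized Online Learning\\ with General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case rate of unregularized online learning (one-pass stochastic gradient descent) in a reproducing kernel Hilbert space for a class of smooth Lipschitz losses that contains the logistic loss. Under a source condition of order $r\in(0,1]$ and a capacity condition of order $s\in(0,1]$, the excess generalization error of the last iterate with the best step sizes is of exact order
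$$T^{-2r/(2r+\max(s,\,1-r))}.$$
There is no logarithmic factor, and the space need not contain a minimizer. Thus the unmodified algorithm attains the fast minimax rate whenever $r+s\ge1$. When $r+s<1$ it is held back by a noise-induced drift that is absent for least squares. This obstruction already occurs in the plane. For well-specified logistic regression with two input points and a bounded parameter, no bounded step sizes, adaptive or not, and no averaging of the iterates improve on $T^{-2/3}$, although the statistical rate is $T^{-1}$. For the hinge loss and the $q$-norm losses the corresponding barrier is $T^{-1/2}$.

\medskip
\noindent{\bf Keywords:} Learning theory, Online learning, Reproducing kernel Hilbert space, Logistic loss, Minimax rates, Lower bounds
\end{abstract}

\section{Introduction}

Let $\X$ be a separable metric space, and let $z_t=(x_t,y_t)$, $t=1,\dots,T$, be independent samples from a distribution $\rho$ on $\Z=\X\times\{\pm1\}$. Let $G$ be a Mercer kernel on $\X$ with $G(x,x)\le1$, let $\HG$ be its reproducing kernel Hilbert space (RKHS), and write $G_x=G(x,\cdot)$. For a convex loss $\phi$, the generalization error and the excess generalization error are
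$$\E(g)=\int_\Z\phi(yg(x))\,d\rho(x,y),\qquad \F(g)=\E(g)-\inf_{\HG}\E .$$
We study the following algorithm.

\medskip
\noindent{\bf Algorithm 1.} {\em Given step sizes $\gamma_t\ge0$, set $g_1=0$ and}
\begin{equation}\label{eq:alg}
g_{t+1}=g_t-\gamma_t\,\phi'(y_tg_t(x_t))\,y_tG_{x_t},\qquad 1\le t\le T.
\end{equation}

Ying and Zhou \cite{YZ} proved that $\EX\F(g_{T+1})=O(T^{-1/3})$ for suitable step sizes if $\phi'$ is Lipschitz and $\E$ has a minimizer in $\HG$. They asked how the rates for general losses can be improved, whether the minimizer is needed, and what happens for the hinge loss. Our aim is to find the exact rate. We do so for the following losses.

\begin{definition}\label{def:loss}
A twice differentiable function $\phi:\R\to\R^+$ is called a regular loss if $\phi'(0)<0$ and there is $L\ge1$ such that, for all $a,b\in\R$,
$$|\phi'(a)|\le L,\qquad 0<\phi''(a)\le L,\qquad |\phi''(a)-\phi''(b)|\le L|a-b|.$$
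\end{definition}

Examples are the logistic loss $\log(1+e^{-a})$, the smoothed hinge loss $1-a+\sqrt{1+(1-a)^2}$, and the robust losses $\sqrt{1+(1-a)^2}$ and $\log\cosh(1-a)$.

For the least-square loss the rates are well understood. They are governed by a source exponent $r$ and a capacity exponent $s$ (Definition \ref{def:class} below), and the minimax rate is $T^{-2r/(2r+s)}$ \cite{CD}. After the capacity-independent analysis of Ying and Pontil \cite{YP}, Dieuleveut and Bach \cite{DB} showed that the averaged iterate attains this rate when $r\le1$ and $2r+s>1$. Li et al.\ \cite{Li} obtained it for the last iterate, under a moment condition on the features, with step sizes proportional to $(1-t/T)^p$. These proofs rely on the linearity of $\phi'$.

For general losses, convergence of Algorithm 1 was studied further in \cite{LSG}. Lin and Zhou \cite{LZ} obtained rates up to $T^{-1/2}\log T$, covering the hinge and $q$-norm losses and the case without a minimizer. For Lipschitz losses the logarithm can be removed by horizon-dependent step sizes \cite{JNN}. The faster rates that we know of need a lower bound on the spectrum of the Hessian \cite{Bach}, which fails in infinite dimension, or vanishing noise \cite{SK}, or a different algorithm. Such algorithms include the online Newton step of \cite{BM} and the truncated and projected method of \cite{BCS}, which uses an explicit expansion of the kernel. In the batch setting, Marteau-Ferey et al.\ \cite{MOBR} proved the rate $T^{-2r/(2r+s)}$ for regularized logistic regression with $\frac12<r\le1$, and asked for an extension to stochastic gradient descent.

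The first purpose of this paper is to prove capacity-dependent fast rates for Algorithm 1 itself, with any regular loss and without projection, regularization or averaging. They are minimax optimal when $r+s\ge1$.

The second purpose is to show that the remaining gap belongs to the algorithm and not to the analysis. It is known that a constant step size $\gamma$ produces a bias of order $\gamma$ for non-quadratic losses \cite{BM,DDB}, and that gradient noise causes a drift along flat directions \cite{BGVV}. One might expect a well-chosen schedule to remove these effects. We prove that none does, and the resulting lower bound matches our upper bound for all $r,s\in(0,1]$ and every regular loss. To our knowledge both the fast rates and this barrier are new.

\section{Main Results}

Let $\rho_X$ be the marginal of $\rho$ on $\X$, and let $L_Gh=\int h(x)G_x\,d\rho_X(x)$ be the integral operator on $L^2_{\rho_X}$.

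\begin{definition}\label{def:class}
For $r,s\in(0,1]$ and $R\ge1$, let $\cP(r,s,R)$ be the class of problems $(\X,G,\rho)$ with the following properties.
\begin{itemize}
\item[(i)] There is a function $g_*=L_G^rh$ with $\|h\|_{L^2_{\rho_X}}\le R$, $|g_*|\le R$ and $\E(g_*)=\inf_{\HG}\E$.
\item[(ii)] $\Tr\big(L_G(L_G+\lambda)^{-1}\big)\le R\lambda^{-s}$ for all $\lambda>0$.
\end{itemize}
A problem is called well-specified if $g_*$ minimizes $\E$ over all measurable functions.
\end{definition}

Condition (ii) always holds with $s=1$. Condition (i) with $r=\frac12$ says that $\E$ has a minimizer in $\HG$ of norm at most $R$. For $r<\frac12$ there need not be a minimizer in $\HG$. Our main result is the following.

\begin{theorem}\label{thm:exact}
For every regular loss $\phi$ there is a constant $R_\phi$ with the following property. Let $r,s\in(0,1]$, $R\ge R_\phi$ and
$$\nu=2r+\max(s,1-r).$$
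Then there are $c,C>0$ such that, for all sufficiently large $T$,
$$c\,T^{-2r/\nu}\le\inf_{\gamma_1,\dots,\gamma_T\ge0}\ \sup_{\cP(r,s,R)}\EX\,\F(g_{T+1})\le C\,T^{-2r/\nu}.$$
For the logistic loss the same holds with the supremum restricted to well-specified problems.
\end{theorem}

The infimum is over all deterministic sequences, which need be neither monotone nor bounded. The upper bound is the case $\theta=1-1/\nu$ of the next theorem.

\begin{theorem}\label{thm:upper}
Let $\phi$ be regular, $r,s\in(0,1]$, $R\ge1$ and $\theta\in(0,1)$. Choose
$$\gamma_t=\frac{T^{-\theta}}{2L}\Big(1-\frac{t-1}{T}\Big)^{1/s}.$$
Then, for every problem in $\cP(r,s,R)$ and every $T$,
\begin{equation}\label{eq:upper}
\EX\,\F(g_{T+1})\le C\Big(T^{-2r(1-\theta)}+T^{s(1-\theta)-1}+T^{-2\theta}\Big),
\end{equation}
where $C$ depends only on $\phi,r,s,R$ and $\theta$.
\end{theorem}

The first two terms are the bias and variance familiar from least squares. The third, the square of the step size, is the whole price of the nonlinearity. No estimator has a worst-case rate better than $T^{-2r/(2r+s)}$ (Lemma \ref{lem:assouad}), so Algorithm 1 is minimax optimal when $r+s\ge1$. When $r+s<1$ its rate is $T^{-2r/(1+r)}$, however small the capacity. In particular, for the logistic loss and $\frac12<r<1-s$, it is slower than the batch method of \cite{MOBR} by a power of $T$.

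This barrier survives adaptivity and averaging. We call step sizes {\em adaptive} if $\gamma_t$ is a measurable function of $z_1,\dots,z_{t-1}$, which may be chosen with full knowledge of $\rho$ and $T$. A {\em planar problem} is one in which $\X$ is a finite subset of the unit disc of $\R^2$ and $G(x,x')=x\cdot x'$.

\begin{theorem}\label{thm:barrier}
Let $\phi$ be regular, $r\in(0,1)$ and $\bar\gamma>0$. There is $c>0$ such that, for each sufficiently large $T$, some planar problem, lying in $\cP(r,s,R_\phi)$ for all $s\in(0,1]$, has the following property. For any adaptive step sizes in $[0,\bar\gamma]$, with probability at least $1-T\exp(-cT^{(1-r)/(1+r)})$,
$$\F(g)\ge c\,T^{-2r/(1+r)}\qquad\text{for every $g$ in the convex hull of }g_1,\dots,g_{T+1}.$$
For the logistic loss the problem can be taken well-specified, with two input points.
\end{theorem}

For the support vector machine losses, capacity assumptions do not help at all. In the next theorem, when $q=1$, $\phi'(1)$ may be any fixed number in $[-1,0]$.

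\begin{theorem}\label{thm:svm}
Let $\phi(a)=(1-a)_+^q$ with $1\le q\le2$. There is $c>0$ such that, for each sufficiently large $T$, there is a well-specified planar problem with at most three input points, $\|g_*\|_G=\sqrt2$ and $|\rho(y=1|x)-\frac12|\ge c$, which has the following property. For any adaptive step sizes in $[0,\frac12]$, with probability at least $1-T\exp(-cT^{1/4})$,
$$\F(g)\ge c\,T^{-1/2}\qquad\text{for every $g$ in the convex hull of }g_1,\dots,g_{T+1}.$$
\end{theorem}

So the exponent $\frac12$ of \cite{LZ} cannot be improved for these losses, even in dimension two under Massart's noise condition. On the same problems, estimating the conditional probabilities by frequencies gives excess error $O(1/T)$.

\begin{example}
Let $\phi(a)=\log(1+e^{-a})$ and $r=\frac12$, which is the setting of \cite{YZ}. The exact rate is $T^{-\min(2/3,\,1/(1+s))}$. It is $T^{-2/3}$ already for planar problems.
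\end{example}

\begin{example}
Let $\phi$ be the logistic loss and let $\rho_X$ be uniform on the $d$-dimensional torus. Suppose that the log-odds function is bounded and has Sobolev smoothness $\beta>0$. Take for $\HG$ the Sobolev space of order $(\beta+d)/2$. Then $r=\beta/(\beta+d)$ and $s=1-r$, so the last iterate attains the classical nonparametric rate $T^{-2\beta/(2\beta+d)}$. For $\beta<d$ the target need not lie in $\HG$.
\end{example}

The exponent $\frac23$ also occurs in the work of Hazan, Koren and Levy \cite{HKL} on logistic regression, for a different reason. Their bounds are information-theoretic and concern a parameter norm that grows with $T$. Here the norm is fixed.

\section{Proofs of Main Results}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\phi,r,s,R$, and on $\theta$ or $\bar\gamma$ where these occur. We write $\|\cdot\|$ for the norm of $\HG$ and for operator norms, $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $\EX_t$ for expectation given $z_1,\dots,z_{t-1}$. Put
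$$\Psi(d)=\min(d^2,|d|),\qquad W(d)=\sqrt{1+d^2}-1 .$$
Then $\Psi(kd)\le k^2\Psi(d)$ for $k\ge1$, the function $W$ is convex, and $\Psi/3\le W\le\Psi$. Hence
\begin{equation}\label{eq:psi}
\Psi(d+n)\le4\Psi(d)+4\Psi(n),\qquad \EX\,\Psi(X)\ge\tfrac13\Psi(\EX|X|).
\end{equation}

\begin{proposition}\label{prop:loss}
Let $\phi$ be regular, $M\ge0$ and $\mu=\min_{|a|\le M+1}\phi''(a)$. For $|a|\le M$ and $d,n\in\R$,
\begin{itemize}
\item[(a)] $(\phi'(a+d)-\phi'(a))\,d\ge\mu\Psi(d)$;
\item[(b)] $\frac\mu2\Psi(d)\le\phi(a+d)-\phi(a)-\phi'(a)d\le2L\Psi(d)$;
\item[(c)] $|\phi'(a+d+n)-\phi'(a+d)-\phi''(a)n|\le L|n|\min(1,|d|+|n|)$.
\end{itemize}
The lower bound in (b) also holds with $W$ in place of $\phi$.
\end{proposition}

\begin{proof}
For $|d|\le1$ the lower bounds follow from $\phi''\ge\mu$, and they extend to $|d|>1$ by convexity. The same argument applies to $W$. The upper bound in (b) follows from $\phi''\le L$ and $|\phi'|\le L$. For (c), use the mean value theorem and $|\phi''(b)-\phi''(a)|\le L\min(1,|b-a|)$.
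\end{proof}

We use two standard facts. The L\"owner--Heinz inequality states that $0\le A\le B$ implies $A^\omega\le B^\omega$ for $0\le\omega\le1$. If $X_k$ are martingale differences with $|X_k|\le B$ and $\sum_k\EX_kX_k^2\le v$ for constants $B$ and $v$, then the inequalities of Freedman \cite{Fr} and Burkholder--Rosenthal \cite{Bu} give
\begin{equation}\label{eq:mart}
\PR\Big(\Big|\sum_kX_k\Big|>a\Big)\le2\exp\Big(-\frac{a^2}{2v+2Ba}\Big),\qquad \EX\Big(\sum_kX_k\Big)^4\le C(v^2+B^2v).
\end{equation}

\subsection{Proofs for the Upper Bound}

The idea is to subtract from $g_t$ the noise process linearized at $g_*$, as in the asymptotic theory of \cite{PJ}. This process need not be small in $\HG$, but it is of order $T^{-\theta/2}$ at each fixed point. We do not linearize the remainder. It is a perturbed gradient descent on $\E$, which we control by convexity.

Write $p=1/s\ge1$ and
$$\gamma=\frac{T^{-\theta}}{2L},\qquad \tau_t=\frac{T+1-t}{T},\qquad \gamma_t=\gamma\tau_t^p,\qquad \Gamma=\gamma T .$$
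We must show that $\EX\F(g_{T+1})\le C(\Gamma^{-2r}+\Gamma^s/T+\gamma^2)$. Since $\|g_t\|\le T$, we have $\F(g_{T+1})\le CT$. So we may assume that $T$ is large, and in particular that $\Gamma\ge1$.

Define $S:\HG\to L^2(\rho)$ by $Sg(z)=yg(x)$, so that $|Sg|\le\|g\|$ and $\nabla\E(g)=S^*\phi'(Sg)$. The operator $\Sigma=S^*S$ has the same nonzero eigenvalues as $L_G$, and $\Tr\Sigma\le1$. Let $m(z)=yg_*(x)$, and let $\mu$ be as in Proposition \ref{prop:loss} with $M=2R+1$. The function $g_*$ lies in the $L^2$ closure of $\HG$ and minimizes $\E$ there. Hence $\phi'(m)$ is orthogonal to $m$ and to the range of $S$, and Proposition \ref{prop:loss}(b) gives
\begin{equation}\label{eq:F}
\frac\mu2\int\Psi(Sg-m)\,d\rho\le\F(g)\le2L\int\Psi(Sg-m)\,d\rho,\qquad g\in\HG.
\end{equation}

Let $A=S^*\phi''(m)S$, so that $\mu\Sigma\le A\le L\Sigma$, and let $\Pi_{k,t}=\prod_{k<j<t}(I-\gamma_jA)$. Since $\gamma_kA\Pi_{k,t}=\Pi_{k,t}-\Pi_{k-1,t}$,
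\begin{equation}\label{eq:tele}
\sum_{k<t}\gamma_kA\Pi_{k,t}^2\le\sum_{k<t}\gamma_kA\Pi_{k,t}\le I .
\end{equation}
Put $\xi_t=\nabla\E(g_t)-\phi'(y_tg_t(x_t))y_tG_{x_t}$ and
$$\eta_t=\sum_{k<t}\gamma_k\Pi_{k,t}\xi_k,\qquad n_t=S\eta_t,\qquad \zeta_t=g_t-\eta_t .$$
Then $\|\eta_t\|\le T$, $\|\zeta_t\|\le2T$, $\zeta_1=0$ and
\begin{equation}\label{eq:zeta}
\zeta_{t+1}=\zeta_t-\gamma_tS^*\big[\phi'(S\zeta_t+n_t)-\phi''(m)n_t\big].
\end{equation}

\begin{lemma}\label{lem:noise}
For $t\le T$, $z\in\Z$ and $0<a\le1$, we have $\EX\,n_t(z)^2\le C\gamma$ and $\PR(|n_t(z)|>a)\le2e^{-ca^2/\gamma}$. Moreover,
$$\EX\int n_t^2\,d\rho\le C\Big(\gamma_t+\frac{\Gamma^s}T\Big),\qquad \EX\int n_t^4\,d\rho\le C\gamma\Big(\gamma_t+\frac{\Gamma^s}T\Big).$$
\end{lemma}

\begin{proof}
We have $\EX_k\xi_k=0$, $\|\xi_k\|\le2L$ and $\EX_k\langle\xi_k,f\rangle^2\le L^2\langle f,\Sigma f\rangle$. The operators $\Pi_{k,t}$ are deterministic. So $n_t(z)$ is a sum of martingale differences bounded by $2L\gamma$, whose conditional variances add up to at most
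$$v(z)=\frac{L^2}\mu\sum_{k<t}\gamma_k^2\langle G_x,A\Pi_{k,t}^2G_x\rangle\le\frac{L^2\gamma}{\mu},$$
by \eqref{eq:tele}. Thus $\EX n_t(z)^2\le v(z)$, and \eqref{eq:mart} gives the tail bound and $\EX n_t(z)^4\le C\gamma v(z)$.

It remains to bound $\int v\,d\rho$. With $\sigma$ running over the eigenvalues of $A$,
$$\int v\,d\rho\le C\sum_{k<t}\gamma_k^2\Tr(A^2\Pi_{k,t})=C\sum_\sigma\sigma\sum_{k<t}\gamma_k\pi_k,\qquad \pi_k=\gamma_k\sigma\prod_{k<j<t}(1-\gamma_j\sigma).$$
By telescoping, $\sum_k\pi_k\le1$. For $2\tau_t\le u\le1$ there are at least $Tu/4$ indices $j$ with $u/2<\tau_j\le u$, so telescoping also gives
$$\sum_{k:\,\tau_k>u}\pi_k\le\prod_{j:\,\tau_t<\tau_j\le u}(1-\gamma_j\sigma)\le\exp(-c\sigma\Gamma u^{p+1}).$$
Therefore
$$\sum_{k<t}\gamma_k\pi_k=\gamma\int_0^1pu^{p-1}\sum_{k<t:\,\tau_k>u}\pi_k\,du\le2^p\gamma_t+C\gamma\min\big(1,(\sigma\Gamma)^{-p/(p+1)}\big).$$
Let $\omega=1/(p+1)<s$. As $\Tr A\le L$, we obtain
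$$\int v\,d\rho\le C\gamma_t+\frac CT\sum_\sigma\min\big(\sigma\Gamma,(\sigma\Gamma)^\omega\big).$$
For $u\ge0$ we have $\min(u,u^\omega)\le4\sum_{j\ge0}2^{j\omega}u/(u+2^j)$. The capacity condition and $A\le L\Sigma$ give $\sum_\sigma\sigma/(\sigma+\lambda)\le C\lambda^{-s}$. So the last sum is at most $C\Gamma^s\sum_j2^{j(\omega-s)}\le C\Gamma^s$.
\end{proof}

Let $\mathcal B=\{v\in\HG:\|v\|\le(R+2)T\}$ and $\alpha_t=\frac18\big(\sqrt{\tau_t}+1/\ln T\big)\le\frac14$. Note that
\begin{equation}\label{eq:alpha}
\sum_{t\le T}\frac{\alpha_t}{T+1-t}\le C .
\end{equation}

\begin{lemma}\label{lem:step}
There are random variables $\beta_t\ge0$ such that, on every sample path, for all $t\le T$ and $v\in\mathcal B$,
\begin{equation}\label{eq:step}
\|\zeta_{t+1}-v\|^2\le\|\zeta_t-v\|^2-2\gamma_t\big[(1-\alpha_t)\F(\zeta_t)-(1+\alpha_t)\F(v)-\beta_t\big].
\end{equation}
Moreover, $\bar\beta=\sum_{t\le T}\beta_t/(T+1-t)$ satisfies $\EX\bar\beta\le C(\gamma^2+\Gamma^s/T)$.
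\end{lemma}

\begin{proof}
Write $d=S\zeta_t-m$, $d'=Sv-m$ and $n=n_t$. By \eqref{eq:zeta} and Proposition \ref{prop:loss}(c),
$$\zeta_{t+1}=\zeta_t-\gamma_t(\nabla\E(\zeta_t)+S^*\varepsilon),\qquad |\varepsilon|\le L|n|\min(1,|d|+|n|).$$
Since $\nabla\E(\zeta_t)=S^*[\phi'(m+d)-\phi'(m)]$ and the bracket is at most $2L\min(1,|d|)$ in absolute value, \eqref{eq:F} gives $\|\nabla\E(\zeta_t)\|^2\le C\F(\zeta_t)$. Expanding the square and using convexity, we get
\begin{align*}
\|\zeta_{t+1}-v\|^2\le\|\zeta_t-v\|^2-2\gamma_t\Big[&\F(\zeta_t)-\F(v)-\int|\varepsilon|(|d|+|d'|)\,d\rho\\
&-C\gamma\F(\zeta_t)-C\gamma\|n\|_\rho^2\Big].
\end{align*}
For large $T$ we have $C\gamma\le\alpha_t/2$.

Let $a=\mu\alpha_t/(12L)\le1$. We always have $\min(1,|d|)(|d|+|d'|)\le2\Psi(d)+2\Psi(d')$. Where $|n|\le a$ we also have $n^2|d|\le a\Psi(d)+n^4/a$, as one sees by separating $|d|\le1$ from $|d|>1$, and likewise for $d'$. Since $|n|,|d|,|d'|\le CT$, it follows that
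$$|\varepsilon|(|d|+|d'|)\le3La\big(\Psi(d)+\Psi(d')\big)+2Ln^4/a+CT^2\one_{|n|>a}.$$
By \eqref{eq:F}, the first term integrates to at most $\frac{\alpha_t}2(\F(\zeta_t)+\F(v))$. This proves \eqref{eq:step} with
$$\beta_t=C\int\big(n_t^4/\alpha_t+\gamma n_t^2+T^2\one_{|n_t|>a}\big)\,d\rho .$$
Now $a^2/\gamma\ge cT^\theta/\ln^2T$ and $\gamma_t\le\gamma\tau_t$. So Lemma \ref{lem:noise} gives
$$\EX\beta_t\le C\big(\gamma^2\sqrt{\tau_t}+\gamma(\ln T)\Gamma^s/T+T^{-2}\big).$$
Divide by $T+1-t$, sum over $t$, and use $\gamma\ln^2T\le C$.
\end{proof}

The next lemma uses earlier iterates as comparators, following \cite{SZ,JNN}.

\begin{lemma}\label{lem:last}
For $1\le k\le\lceil T/2\rceil$ and $v\in\mathcal B$,
$$\F(\zeta_T)\le C\Big(\frac{\|\zeta_k-v\|^2}{\Gamma}+\F(v)+\bar\beta\Big).$$
\end{lemma}

\begin{proof}
Choose $J$ with $T/8<2^J\le T/4$. For $0\le j\le J$ let
$$I_j=\{t:2^j\le T+1-t<2^{j+1}\},\qquad f_j=\min_{t\in I_j}\F(\zeta_t),$$
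so that $f_0=\F(\zeta_T)$. Sum \eqref{eq:step} over $k\le t\le T$. Since $\sum_{I_J}\gamma_t\ge c\Gamma$ and $\sum_t\gamma_t\beta_t\le\Gamma\bar\beta$, the asserted bound holds for $f_J$.

For $j<J$, let $l\in I_{j+1}$ attain $f_{j+1}$. Sum \eqref{eq:step} with $v=\zeta_l$ over $l\le t\le\max I_j$ to get
$$\sum_t\gamma_t(1-\alpha_t)\big(\F(\zeta_t)-f_{j+1}\big)\le\sum_t\gamma_t(2\alpha_tf_{j+1}+\beta_t).$$
The left side is at least $(f_j-f_{j+1})\sum_{I_j}\gamma_t(1-\alpha_t)$. The step sizes on $I_j\cup I_{j+1}$ differ by a factor of at most $4^p$. Hence
$$f_j\le f_{j+1}+C\sum_{t\in I_j\cup I_{j+1}}\frac{\alpha_tf_{j+1}+\beta_t}{T+1-t}.$$
Iterating and using \eqref{eq:alpha}, we obtain $f_0\le C(f_J+\bar\beta)$.
\end{proof}

These lemmas suffice for $r\le\frac12$. For $r>\frac12$ we may regard $g_*$ as an element of $\HG$ of the form $\Sigma^{r-1/2}h'$ with $\|h'\|\le R$, and we compare $\zeta_t$ with the noiseless iteration
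$$\bar g_1=0,\qquad \bar g_{t+1}=\bar g_t-\gamma_t\nabla\E(\bar g_t),\qquad e_t=\bar g_t-g_* .$$
Estimates like the following are known for the nonlinear Landweber iteration when the source element is small \cite{HNS}. We need one without smallness.

\begin{lemma}\label{lem:gd}
Let $\frac12<r\le1$ and $\Gamma_t=\sum_{k<t}\gamma_k$. Then
\begin{equation}\label{eq:fejer}
\|e_{t+1}\|^2\le\|e_t\|^2-\mu\gamma_t\|Se_t\|_\rho^2,
\end{equation}
and $\|e_t\|\le C(1+\Gamma_t)^{1/2-r}$.
\end{lemma}

\begin{proof}
If $\|e_t\|\le R$, then $\phi'(m+Se_t)-\phi'(m)=\chi_tSe_t$ for a function $\chi_t$ with values in $[\mu,L]$, and $e_{t+1}=e_t-\gamma_tS^*(\chi_tSe_t)$. Since $\gamma_tL\le1$, this gives \eqref{eq:fejer}. As $\|e_1\|\le R$, it holds for all $t$ by induction. Put $\varrho_t=(\chi_t-\phi''(m))Se_t$. Then $\|\varrho_t\|_\rho\le L\|e_t\|\|Se_t\|_\rho$ and
\begin{equation}\label{eq:duh}
e_t=-\Pi_{0,t}g_*-\sum_{k<t}\gamma_k\Pi_{k,t}S^*\varrho_k .
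\end{equation}

For this proof only, set $\gamma_t=\gamma$ for $t>T$. For $i\ge0$ let $t_i$ be the first $t$ with $\Gamma_t\ge2^i-1$, so that $\Gamma_{t_i}\le2^i-\frac12$. Put
$$K_i=\{k:t_i\le k<t_{i+1}\},\qquad E_i=\|e_{t_i}\|,\qquad D_i=(E_i^2-E_{i+1}^2)^{1/2}.$$
By \eqref{eq:fejer}, $\sum_{K_i}\gamma_k\|\varrho_k\|_\rho^2\le CE_i^2D_i^2$. For $i<j$ and $\|f\|=1$,
$$\sum_{k\in K_i}\gamma_k\|S\Pi_{k,t_j}f\|_\rho^2\le\frac1\mu\sum_{k\in K_i}\gamma_k\langle f,A\Pi_{k,t_j}^2f\rangle\le C2^{i-j}.$$
For $i=j-1$ the last step is \eqref{eq:tele}. For $i\le j-2$ it follows from $\|A\Pi_{k,t_j}^2\|\le2^{2-j}$ and $\sum_{K_i}\gamma_k\le2^{i+1}$. By the L\"owner--Heinz inequality,
$$\|\Pi_{0,t_j}g_*\|^2\le R^2\|\Pi_{0,t_j}\Sigma^{2r-1}\Pi_{0,t_j}\|\le C\|A^{2r-1}\Pi_{0,t_j}^2\|\le C2^{-(2r-1)j}.$$
Applying the Cauchy--Schwarz inequality to each block $K_i$ in \eqref{eq:duh}, we find
$$2^{j/2}E_j\le C2^{(1-r)j}+C\sum_{i<j}D_i\,2^{i/2}E_i .$$
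The first term on the right is nondecreasing in $j$, so the discrete Gronwall inequality yields
\begin{equation}\label{eq:gron}
E_j\le C2^{-(r-1/2)j}\exp\Big(C\sum_{i<j}D_i\Big).
\end{equation}
Since $\sum_iD_i^2\le R^2$, we have $\sum_{i<j}D_i\le R\sqrt j$, and \eqref{eq:gron} shows that $\sum_jE_j\le C$. But $D_i\le E_i$, so the exponential in \eqref{eq:gron} is in fact bounded. The lemma follows because $\|e_t\|$ is nonincreasing.
\end{proof}

\begin{lemma}\label{lem:track}
Let $\frac12<r\le1$. For $t\le T$ we have $\EX\|\zeta_t-\bar g_t\|^2\le C(\gamma+\gamma^2\Gamma)$.
\end{lemma}

\begin{proof}
Let $\Delta_t=\zeta_t-\bar g_t$ and $d=S\Delta_t$. By \eqref{eq:zeta}, $\Delta_{t+1}=\Delta_t-\gamma_tS^*(\chi+\varepsilon)$, where
$$\chi=\phi'(S\bar g_t+n_t+d)-\phi'(S\bar g_t+n_t),\qquad \varepsilon=\phi'(S\bar g_t+n_t)-\phi'(S\bar g_t)-\phi''(m)n_t .$$
We have $\chi^2\le L\chi d$ and $|\varepsilon|\le L|n_t|\min(1,|Se_t|+|n_t|)$. As $2\gamma L\le1$,
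$$\|\Delta_{t+1}\|^2-\|\Delta_t\|^2\le\gamma_t\int\big(-\chi d+2|\varepsilon d|+\varepsilon^2\big)\,d\rho .$$
Consider a point where $|n_t|\le\mu/(2L)$. There $|S\bar g_t+n_t|\le2R+1$, so $\chi d\ge\mu\Psi(d)$ by Proposition \ref{prop:loss}(a). Also $2|\varepsilon|\le\mu$, so $2|\varepsilon d|\le\mu\Psi(d)+\varepsilon^2/\mu$. The integrand is therefore at most $Cn_t^2(Se_t)^2+Cn_t^4$. At all other points it is at most $CT^2$. Since $e_t$ is deterministic, Lemma \ref{lem:noise} gives
$$\EX\|\Delta_{t+1}\|^2-\EX\|\Delta_t\|^2\le C\gamma_t\big(\gamma\|Se_t\|_\rho^2+\gamma^2\big).$$
Sum over $t$ and use \eqref{eq:fejer}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Suppose $r\le\frac12$. Let $v$ be the projection of $g_*$ onto the eigenspaces of $L_G$ with eigenvalue at least $1/\Gamma$. Then $\|v\|^2\le R^2\Gamma^{1-2r}$, and $\F(v)\le2LR^2\Gamma^{-2r}$ by \eqref{eq:F}. We apply Lemma \ref{lem:last} with this $v$ and $k=1$.

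Suppose $r>\frac12$. We apply Lemma \ref{lem:last} with $v=g_*$ and $k=\lceil T/2\rceil$. Here $\Gamma_k\ge c\Gamma$ and $\gamma\le\gamma^2\Gamma+\Gamma^{-1}$, so Lemmas \ref{lem:gd} and \ref{lem:track} give $\EX\|\zeta_k-g_*\|^2\le C(\Gamma^{1-2r}+\gamma^2\Gamma)$.

In both cases, by Lemma \ref{lem:step},
$$\EX\F(\zeta_T)\le C\big(\Gamma^{-2r}+\Gamma^s/T+\gamma^2\big).$$
Finally, by \eqref{eq:psi} and \eqref{eq:F},
$$\F(g_{T+1})\le\F(g_T)+L^2\gamma_T\le C\big(\F(\zeta_T)+\|n_T\|_\rho^2+\gamma_T\big).$$
Lemma \ref{lem:noise} and $\gamma_T\le1/T$ complete the proof. \hfill$\Box$

\subsection{Proofs for the Lower Bounds with Regular Losses}

We build a problem with a fast coordinate $w$ and a slow coordinate $b$, in which every displacement of $w$ from its optimum pushes $b$ in the same direction. A step of size $\gamma_t$ then gains $O(\gamma_t\delta)$ from a signal of size $\delta$ and loses $c\gamma_t^2$ to the noise. The net gain is $O(\delta^2)$ whatever $\gamma_t$ is. The first lemma shows that every regular loss admits such a one-sided force. Put $\psi(e)=\min(e^2,1)$.

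\begin{lemma}\label{lem:force}
Let $D_\alpha(w)=\phi'(w/4)-\alpha\phi'(w/2)$. There are $\alpha>0$, $w_*\in\R$ and $c>0$, depending only on $\phi$, such that $D_\alpha(w)-D_\alpha(w_*)\ge c\,\psi(w-w_*)$ for all $w\in\R$.
\end{lemma}

\begin{proof}
The function $M(\alpha)=\inf_wD_\alpha(w)$ is concave and Lipschitz. Since $\phi'$ is bounded and strictly increasing, $D_1$ is negative on $(0,\infty)$ and tends to $0$ at $\pm\infty$. So the infimum is attained for all $\alpha$ near $1$. A concave function has a second-order expansion at almost every point. Choose such a point $\alpha$ near $1$, and a minimizer $w_*$ of $D_\alpha$.

From $M(\alpha+h)\le M(\alpha)-h\phi'(w_*/2)$ we get $M'(\alpha)=-\phi'(w_*/2)$. Hence there is $K>0$ with $M(\alpha+h)\ge M(\alpha)-h\phi'(w_*/2)-Kh^2$ for all $h\in\R$. Consequently
$$D_\alpha(w)\ge M(\alpha+h)+h\phi'(w/2)\ge D_\alpha(w_*)+h\big(\phi'(w/2)-\phi'(w_*/2)\big)-Kh^2 .$$
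Maximizing over $h$ gives $D_\alpha(w)-D_\alpha(w_*)\ge(\phi'(w/2)-\phi'(w_*/2))^2/(4K)$. This is at least $c\,\psi(w-w_*)$, because $\phi''$ is positive and continuous.
\end{proof}

Fix $\delta_0\in(0,1]$ with $\phi'(\delta_0)<0$, and $\iota\in(0,\frac12]$ with $\iota|w_*|\le\delta_0$. For $\delta\in[0,\delta_0]$ we define a random vector $(u,v)$, and put $F(w,b)=\EX\phi(wu+bv)$. It takes the values
$$(\tfrac12,-1),\quad(\tfrac14,1),\quad(0,\pm1),\quad(\pm\iota,0)$$
with probabilities proportional to $\alpha$, $1$, $k_\pm$ and $l_\pm$. We fix $k_-$ and $l_-$ large, and solve the two linear equations $\nabla F(w_*,\delta)=0$ for $k_+$ and $l_+$. Since $\phi'$ is negative and bounded away from $0$ on $[-\delta_0,\delta_0]$, all six probabilities are bounded below uniformly in $\delta$.

For the logistic loss we use instead $(u,v)=y(u',v')$. Here $(u',v')$ equals $(\frac12,-1)$ or $(\frac14,1)$ with probabilities proportional to $\alpha$ and $1$, and the label $y$ has log-odds $w_*u'+\delta v'$. Again $\nabla F(w_*,\delta)=0$.

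In both constructions $\partial_bF(w,0)$ is a constant plus a multiple of $D_\alpha(w)$, with a multiplier that is positive and bounded below. For the logistic loss this uses $-\phi'(-a)=1+\phi'(a)$. Write $e=w-w_*$ and $P(w)=\partial_bF(w,0)-\partial_bF(w_*,0)$. Lemma \ref{lem:force} and Definition \ref{def:loss} give
\begin{equation}\label{eq:P}
\begin{gathered}
P(w)\ge c\,\psi(e),\qquad|\partial_bF(w,b)-P(w)|\le L(|b|+\delta),\\
|\partial_wF(w,b)|\le L\big(\min(|e|,1)+|b|+\delta\big).
\end{gathered}
\end{equation}
Since $(\frac12,-1)$ and $(\frac14,1)$ are linearly independent, Proposition \ref{prop:loss}(b) and \eqref{eq:psi} give
\begin{equation}\label{eq:growth}
F(w,b)-F(w_*,\delta)\ge c\,\Psi\big(|e|+|b-\delta|\big).
\end{equation}

For $0<\lambda\le\frac12$, let $\rho_{\lambda,\delta}$ be the planar problem with $x=y(u,\sqrt\lambda\,v)$. In the first construction $y$ is an independent random sign. The logistic version has two input points and is well-specified. We represent $g\in\HG$ by the vector $(w,b/\sqrt\lambda)$. Then $\E(g)=F(w,b)$, and Algorithm 1 reads $w_1=b_1=0$ and
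$$w_{t+1}=w_t-\gamma_t\phi'(w_tu_t+b_tv_t)u_t,\qquad b_{t+1}=b_t-\lambda\gamma_t\phi'(w_tu_t+b_tv_t)v_t .$$
In this subsection $e_t=w_t-w_*$. The support of $(u,v)$ contains two opposite vectors with $u\ne0$. One of them has a nonpositive margin, where $|\phi'|\ge|\phi'(0)|$. Thus
\begin{equation}\label{eq:kick}
\PR\big(|e_{t+1}-e_t|\ge c\gamma_t\ \big|\ z_1,\dots,z_{t-1}\big)\ge c .
\end{equation}

\begin{lemma}\label{lem:class}
There is $R_\phi\ge2$ such that $\rho_{\lambda,\delta}\in\cP(r,s,R_\phi)$ whenever $r,s\in(0,1]$ and $\delta\le\lambda^r$.
\end{lemma}

\begin{proof}
The operator $\Sigma=\EX\,xx^\top$ has two eigenvalues, both at most $1$, so (ii) holds with $R=2$. Clearly $|g_*|\le|w_*|+1$. With $\Lambda=\operatorname{diag}(1,\lambda)$ we have $c\Lambda\le\Sigma\le2\Lambda$. Since $|1-2r|\le1$, the L\"owner--Heinz inequality, applied to the inverses if $r>\frac12$, gives $\Sigma^{1-2r}\le C\Lambda^{1-2r}$ with $C$ depending only on $\phi$. Hence $g_*=L_G^rh$ with
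$$\|h\|_{L^2_{\rho_X}}^2=\langle g_*,\Sigma^{1-2r}g_*\rangle\le C(w_*^2+\delta^2\lambda^{-2r})\le C(w_*^2+1).$$
\end{proof}

\begin{lemma}\label{lem:exc}
Let $\Phi_t$, $\gamma_t$ and the event $\Omega_t$ be determined by $z_1,\dots,z_{t-1}$. Suppose that, on $\Omega_t$,
$$|\Phi_{t+1}-\Phi_t|\le C_1\gamma_t,\qquad\EX_t(\Phi_{t+1}-\Phi_t)\le\varepsilon-c_1\gamma_t^2,$$
where $C_1,c_1,\varepsilon>0$ are constants. For $h>0$, the probability that there are $k<l\le T+1$ such that $\Omega_k,\dots,\Omega_{l-1}$ occur and $\Phi_l-\Phi_k\ge T\varepsilon+h$ is at most $T\exp(-2c_1h/C_1^2)$.
\end{lemma}

\begin{proof}
Let $\beta=2c_1/C_1^2$ and fix $k$. By Hoeffding's lemma,
$$\exp\Big(\beta\sum_{k\le t<l}\one_{\Omega_t}(\Phi_{t+1}-\Phi_t-\varepsilon)\Big),\qquad l\ge k,$$
is a nonnegative supermartingale starting at $1$. It reaches $e^{\beta h}$ with probability at most $e^{-\beta h}$. Take a union bound over $k$.
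\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:barrier}.}
Take $\rho_{\lambda,\delta}$ with $\lambda=(\epsilon/T)^{1/(1+r)}$ and $\delta=\lambda^r$, where $\epsilon>0$ is fixed below. Then $T\delta^2=\epsilon\delta/\lambda$. Let $K=1+L\bar\gamma$ and
$$V(e)=\min(e^2,K^2),\qquad\Phi_t=b_t/\lambda-\kappa V(e_t),\qquad\Omega_t=\{|b_t|\le\delta\}.$$
On $\Omega_t$, \eqref{eq:P} gives
$$\EX_t(b_{t+1}-b_t)/\lambda\le-c\gamma_t\psi(e_t)+2L\gamma_t\delta .$$
We claim that, also on $\Omega_t$,
$$\EX_t\big(V(e_{t+1})-V(e_t)\big)\ge c\gamma_t^2-C\gamma_t\big(\psi(e_t)+\delta\big).$$
If $|e_t|\le1$, then $|e_{t+1}|\le K$, the left side equals $-2\gamma_te_t\partial_wF(w_t,b_t)+\EX_t(e_{t+1}-e_t)^2$, and we use \eqref{eq:P} and \eqref{eq:kick}. If $|e_t|>1$, the claim holds because $V$ is Lipschitz, $\psi(e_t)=1$ and $\gamma_t\le\bar\gamma$.

For a small constant $\kappa>0$ we therefore have, on $\Omega_t$,
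$$\EX_t(\Phi_{t+1}-\Phi_t)\le C\gamma_t\delta-2c_1\gamma_t^2\le C_2\delta^2-c_1\gamma_t^2,\qquad|\Phi_{t+1}-\Phi_t|\le C_1\gamma_t,$$
with constants independent of $\epsilon$. Fix $\epsilon=1/(8C_2)$.

Suppose that $b_l>\delta/2$ for a first time $l\le T+1$, and let $k<l$ be the last time with $b_k\le0$. As $r<1$, for large $T$ every increment of $b_t$ is at most $L\bar\gamma\lambda\le\delta$ in size. So $\Omega_k,\dots,\Omega_{l-1}$ occur, and for large $T$,
$$\Phi_l-\Phi_k\ge\frac{\delta}{2\lambda}-\kappa K^2\ge C_2T\delta^2+\frac\delta{4\lambda}.$$
By Lemma \ref{lem:exc} this has probability at most $T\exp(-c\lambda^{r-1})$. Outside this event, every convex combination $g$ of the iterates has $b\le\delta/2$. Then \eqref{eq:growth} gives $\F(g)\ge c\delta^2$, which is the assertion. \hfill$\Box$

\medskip
For Theorem \ref{thm:exact} we also need the statistical lower bound, whose proof is standard. For $|a|\le\delta_0$ let
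$$p(a)=\frac{\phi'(-a)}{\phi'(a)+\phi'(-a)},\qquad f_a(b)=p(a)\phi(b)+(1-p(a))\phi(-b).$$
Then $p(a)\in[c,1-c]$, $|p(a)-\frac12|\le C|a|$, $f_a'(a)=0$ and $f_a(b)-f_a(a)\ge c\Psi(b-a)$. Let $\lambda^r\le\delta_0$, let $N\le\lambda^{-s}$ be a positive integer, and let $\sigma\in\{\pm1\}^N$. The associated {\em diagonal problem} has $x$ uniform on $\{1,\dots,N\}$ and
$$G(i,j)=N\lambda\one_{i=j},\qquad\rho(y=1|j)=p(\sigma_j\lambda^r).$$
Here $L_G=\lambda I$ and $g_*(j)=\sigma_j\lambda^r$. So the problem is well-specified and lies in $\cP(r,s,1)$.

\begin{lemma}\label{lem:assouad}
For large $T$ and any estimator $\hat g$ based on $z_1,\dots,z_T$, some diagonal problem has $\EX\F(\hat g)\ge cT^{-2r/(2r+s)}$.
\end{lemma}

\begin{proof}
Take $\lambda^{2r+s}=\epsilon/T$ and $N=\lfloor\lambda^{-s}\rfloor$. If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is at most $CT\lambda^{2r}/N$, which is at most $\frac12$ for a small constant $\epsilon$. By Assouad's lemma \cite[Theorem 2.12]{Ts}, for some $\sigma$ the expected number of $j$ with $\sigma_j\hat g(j)\le0$ is at least $N/4$. Each such $j$ contributes at least $c\lambda^{2r}/N$ to $\F(\hat g)$.
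\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:exact}.}
With $\theta=1-1/\nu$, each term of \eqref{eq:upper} is at most $T^{-2r/\nu}$. This gives the upper bound. By Lemma \ref{lem:assouad} it remains to prove the lower bound $cT^{-2r/(1+r)}$ for $r<1$. Fix deterministic step sizes, and now write $\Gamma=\sum_{t\le T}\gamma_t$ and $\Gamma_*=T^{1/(1+r)}$.

\medskip
\noindent{\em Case 1: $\Gamma\le\Gamma_*$.} Take the diagonal problem with $N=1$, $\sigma=1$ and $\lambda=1/(3L\Gamma_*)$. With $\delta=\lambda^r$ and $b_t=g_t(1)$,
$$b_t-\delta=M_t-\lambda\sum_{k<t}\gamma_kf_\delta'(b_k),$$
where $M_t$ is a martingale with $M_1=-\delta$. Let $B=\max_{t\le T+1}\EX|b_t-\delta|$. Since $|f'_\delta(b)|\le L|b-\delta|$, the last term has mean absolute value at most $B/3$. As $\EX|M_t|$ is nondecreasing, $B\le\frac32\EX|M_{T+1}|$. Therefore
$$\EX|b_{T+1}-\delta|\ge\EX|M_{T+1}|-B/3\ge\tfrac12\EX|M_{T+1}|\ge\delta/2 .$$
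By \eqref{eq:psi}, $\EX\F(g_{T+1})\ge c\delta^2\ge cT^{-2r/(1+r)}$.

\medskip
\noindent{\em Case 2: $\Gamma>\Gamma_*$.} Take $\rho_{\lambda,0}$ with $\lambda=\epsilon/\Gamma$, where $\epsilon\le1/(2L)$ is fixed below. Put
$$Q=\sum_{t\le T}\Psi(\gamma_t),\qquad J=\sum_{t\le T}\gamma_t\EX P(w_t),\qquad B=\Gamma\max_{t\le T+1}\EX|b_t| .$$
By \eqref{eq:psi}, $Q\ge\frac T3\Psi(\Gamma/T)\ge\Gamma\Gamma_*/(3T)$. As $r<1$, this gives $Q\ge1$ for large $T$, and so $(\sum_t\gamma_t^2)^{1/2}\le\sqrt Q+Q\le2Q$. By \eqref{eq:P},
$$b_t/\lambda=-\sum_{k<t}\gamma_kP(w_k)+M_t+U_t,$$
where $M_t$ is a centered martingale with $\EX|M_t|\le2LQ$, and $\EX|U_t|\le LB$. Since $P\ge0$, we get $B\le\epsilon(J+2LQ+LB)$. This, and taking expectations at $t=T+1$, give
\begin{equation}\label{eq:BJ}
B\le4L\epsilon(J+Q),\qquad J\le\EX|b_{T+1}|/\lambda+LB .
\end{equation}

Next, $W$ is convex and $|W'(e)|\le\min(|e|,1)$. By Proposition \ref{prop:loss}(b) for $W$, together with \eqref{eq:P} and \eqref{eq:kick},
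$$\EX_t\big(W(e_{t+1})-W(e_t)\big)\ge c\Psi(\gamma_t)\one_{|e_t|\le1}-C\gamma_t\big(\psi(e_t)+|b_t|\big).$$
If $|e_t|>1$ then $\Psi(\gamma_t)\le\gamma_t\psi(e_t)$, so the indicator can be dropped after enlarging $C$. Summing over $t$ gives $Q\le C(\EX|e_{T+1}|+J+B)$. Combining this with \eqref{eq:BJ}, we find
$$J+Q\le C\big(\EX|e_{T+1}|+\EX|b_{T+1}|/\lambda\big)+C\epsilon(J+Q),$$
with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $C\epsilon\le\frac12$. Since $\lambda\le1$,
$$\EX\big(|e_{T+1}|+|b_{T+1}|\big)\ge c\lambda Q\ge c\,\Gamma_*/T=c\,T^{-r/(1+r)} .$$
Now \eqref{eq:growth} and \eqref{eq:psi} give $\EX\F(g_{T+1})\ge cT^{-2r/(1+r)}$.

For the logistic loss, all the problems used are well-specified. \hfill$\Box$

\subsection{Proof for the $q$-Norm Losses}

The mechanism is the same, but the kink of the loss makes the one-sided force stronger.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:svm}.}
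Let $\delta\in(0,\frac1{10}]$ be small. Put $\ell=1$ if $q=1$ and $\ell=\frac12$ otherwise, and let
$$x^{(1)}=\ell(1,0),\qquad x^{(2)}=\ell(1-\delta,\delta),\qquad x^{(3)}=(1,0).$$
Represent $g$ by $(w,b)\in\R^2$, and write $a=(1-\delta)w+\delta b$ and $e=w-1$. In both cases below, $\E(g)=F_1(w)+F_2(a)$ and $g_*=(1,1)$.

If $q=1$, give $(x^{(1)},+1)$, $(x^{(1)},-1)$, $(x^{(2)},+1)$, $(x^{(2)},-1)$ the probabilities $\frac34-2\iota$, $\iota$, $\frac18+\iota$, $\frac18$, where $\iota\le\frac1{32}$ is an absolute constant fixed below. Then $F_i(u)-F_i(1)\ge\iota|u-1|$.

If $q>1$, let $x$ be uniform on the three points. The label of $x^{(3)}$ is $+1$, and the other two labels equal $+1$ with probability $p=3^{q-1}/(1+3^{q-1})$. Then $F_1=(f+\phi)/3$ and $F_2=f/3$, where $f(u)=p\phi(u/2)+(1-p)\phi(-u/2)$. The function $f$ is convex and smooth on $(-2,2)$, with $f'(1)=0$ and $f''(1)>0$.

\medskip
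\noindent{\em Step 1: the drift of a potential.} Let $\Omega_t=\{|w_t|\le5,\ 0\le b_t\le\frac12\}$ and
$$\Phi_t=b_t/\delta-V(w_t),\qquad V(w)=\kappa_0w+\kappa\big(\delta W(e/\delta)+e^2/12\big).$$
We work on $\Omega_t$ and omit the index $t$ from $w$, $a$ and $e$. We have $|a-w|\le6\delta$, $|V'(w)-\kappa_0|\le2\kappa$ and $|\Phi_{t+1}-\Phi_t|\le C\gamma_t$. Moreover $\EX_t(\Phi_{t+1}-\Phi_t)=-\gamma_tD-J$, where
\begin{align*}
D&=\big(1-(1-\delta)V'(w)\big)F_2'(a)-V'(w)F_1'(w),\\
J&=\EX_t\big[V(w_{t+1})-V(w)-V'(w)(w_{t+1}-w)\big].
\end{align*}
Each of the samples $(x^{(2)},\pm1)$ has probability at least $\frac1{12}$. One of them has a nonpositive margin, and so moves $w$ by at least $\gamma_t/3$. By Proposition \ref{prop:loss}(b) for $W$, for every $N$ there is $c_N>0$, depending only on $N$, such that
\begin{equation}\label{eq:J}
J\ge c\kappa\gamma_t^2+c_N\kappa\min(\gamma_t^2/\delta,\gamma_t)\one_{|e|\le N\delta}.
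\end{equation}

For $q=1$ take $\kappa_0=\frac12$ and $\kappa=\frac18$, so that $V'\in[\frac14,\frac34]$. If $w<1$, then $D\ge-(\frac18+\iota)+\frac14(\frac34-3\iota)\ge0$. If $a>1$, then $D\ge\frac1{32}-\iota\ge0$. Otherwise $0<a\le1\le w$, so $|e|\le2\delta$ and $D\ge-2\iota$. Use \eqref{eq:J} with $N=2$, and fix $\iota$ with $2\iota\le c_N\kappa$. Then $2\iota\gamma_t-c_N\kappa\min(\gamma_t^2/\delta,\gamma_t)\le\delta$.

For $q>1$ take $\kappa_0=\frac12-3\kappa$, so that $1-2V'\in[2\kappa,10\kappa]$. Write
$$3D=\big[(1-2V')f'(w)+V'|\phi'(w)|\big]+\big[(1-V')(f'(a)-f'(w))+\delta V'f'(a)\big].$$
On $[-5,5]$, $f'(w)$ has the sign of $e$ and $c|e|\le|f'(w)|\le C|e|$. Also $|\phi'(w)|\ge|e|/6$ when $e<0$. So for a small constant $\kappa$ the first bracket is at least $c|e|$. The second bracket is $O(\delta)$ when $|e|\le\frac12$, and $O(\delta^{q-1})$ always. Thus $D\ge c|e|-C\delta$ for small $\delta$. In particular $D\ge-C\delta$, and $D\ge0$ unless $|e|\le N\delta$ for a constant $N$. For small $\delta$ we have $C\gamma_t\delta-c_N\kappa\min(\gamma_t^2/\delta,\gamma_t)\le C\delta^3$.

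Let $j=1$ for $q=1$ and $j=3$ for $q>1$. We have shown that, on $\Omega_t$,
\begin{equation}\label{eq:svmdrift}
\EX_t(\Phi_{t+1}-\Phi_t)\le C_2\delta^j-c_1\gamma_t^2 .
\end{equation}

\noindent{\em Step 2: an excursion stays in $\Omega_t$.} If step $t$ changes $g_t$, then the margin $u=y_tg_t(x_t)$ is at most $1$. Since $q\gamma_t\le1$, the new margin satisfies
$$y_tg_{t+1}(x_t)\le u+\max(1,1-u)\le2 .$$
Suppose that $b_l>\frac12$ for a first time $l\le T+1$, and let $k-1<l$ be the last time with $b_{k-1}\le0$.

A step $t<l$ that decreases $w$ has $y_t=-1$. It ends with $w_{t+1}\ge-4$, or with $a_{t+1}\ge-4$ and $b_{t+1}\le\frac12$. Hence $w_t\ge-5$ for all $t\le l$. Similarly, a step that increases $w$ and ends with $b_{t+1}>0$ ends with $w_{t+1}\le5$. Step $k-1$ is of this kind, because it increases $b$. So $|w_t|\le5$ for $k\le t\le l$, and
$$b_k\le\frac\delta{1-\delta}(w_k-w_{k-1})\le12\delta .$$
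For small $\delta$ it follows that $k<l$, that $\Omega_k,\dots,\Omega_{l-1}$ occur, and that $\Phi_l-\Phi_k\ge1/(2\delta)-C$.

\medskip
\noindent{\em Step 3: conclusion.} Choose $\delta^{j+1}=1/(8C_2T)$. By \eqref{eq:svmdrift} and Lemma \ref{lem:exc}, for large $T$ the event in Step 2 has probability at most $Te^{-c/\delta}\le T\exp(-cT^{1/4})$. Outside it, every convex combination $g$ of the iterates has $b\le\frac12$. Since $\delta(1-b)=(1-\delta)(w-1)-(a-1)$, one of $|w-1|$ and $|a-1|$ is then at least $\delta/4$. So $\F(g)\ge c\delta$ if $q=1$, and $\F(g)\ge c\delta^2$ if $q>1$. In both cases $\F(g)\ge cT^{-1/2}$. \hfill$\Box$

\section{Conclusion}

We have determined the worst-case rate of unregularized online learning for every regular loss and all source and capacity exponents in $(0,1]$. The algorithm behaves as if the capacity exponent were $\max(s,1-r)$. It is minimax optimal when $r+s\ge1$, and otherwise it is limited by a drift that no choice of step sizes removes. For the hinge and $q$-norm losses with a minimizer of bounded norm, the same mechanism rules out any worst-case rate faster than $T^{-1/2}$.

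Several questions remain. Firstly, the step sizes of Theorem \ref{thm:upper} depend on $T$, and the best choice also depends on $r$ and $s$. We have not addressed adaptation to these parameters. Secondly, the lower bounds are worst-case statements, and the hard problems depend on $T$. Particular kernels and designs may escape the barrier, and it would be useful to know which. Thirdly, our results concern the excess generalization error, and the lower bounds do not transfer to the misclassification error. Lastly, we do not know the exact rates of the online pairwise learning algorithm of \cite{YZ}.

\end{document}
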